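# Minimax Regret for Predicting Linear Dynamical Systems with Roots up to the Unit Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Online prediction of an unknown linear dynamical system is a basic problem in machine learning and time-series analysis. We determine its minimax regret up to an additive constant for Gaussian vector autoregressions of every fixed dimension and order. The result covers both the logarithmic and the square loss, and it is uniform in the stability margin, which may be zero. For non-explosive first-order systems in dimension $d\ge3$, with operator norm bounded by any fixed number above one, the square-loss regret after $T$ rounds is $(d^3-d)\log T+O(1)$. Counting parameters would give $d^2\log T$. For scalar systems of order $p$, the regret is $p\log T+2\lfloor p/2\rfloor\log\log T+O(1)$. We give an explicit Bayes mixture that attains these values.

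## 1 Introduction

Predicting the next state of a dynamical system from its past is one of the oldest learning tasks. When the system is unknown, the cost of learning it is measured by the regret, that is, the accumulated excess loss over a predictor that knows the system. For regular models this cost is well understood. Rissanen showed that each parameter costs $\frac12\log T$ in logarithmic loss [18]. Clarke and Barron identified the constant term of the minimax value as the logarithm of the Jeffreys volume, up to normalization [4]. Takeuchi and Barron give a recent general treatment [22]. These results do not cover the whole stability region of an autoregression, where the Jeffreys volume is already infinite for the scalar model of order two (see, e.g., [19]).

Systems without a stability margin have been studied by other means. Wei computed the accumulated error of least squares for a fixed scalar system with unit roots [25]. Ploberger and Phillips extended Rissanen's lower bound to nonstationary models, outside an exceptional set of parameters [16]. Simchowitz et al. showed that identification does not require mixing [20]. For online prediction, Ghai et al. proved polylogarithmic regret for marginally stable systems with stochastic noise [8]. Tsiamis and Pappas [23] and Rashidinejad et al. [17] obtained bounds of the same kind for Kalman filtering. As far as we know, the minimax regret over stable multivariate systems has remained open, including the dependence of its leading term on the dimension.

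In this paper, we settle this problem for fully observed systems with Gaussian noise of known covariance. For example, consider $d\times d$ transition matrices, $d\ge3$, with operator norm at most $R>1$ and spectral radius at most $\rho\in[1/2,1]$. The minimax square-loss regret is
$$
d^2\log T+(d^3-d^2-d)\log\frac1{1-\rho+1/T}+O(1),
$$
uniformly in $T$ and $\rho$. Slow mixing therefore has a price in online prediction, and its coefficient is cubic in the dimension. We prove this by reducing the regret to an integral of Gram determinants of orbits, which we evaluate in terms of the eigenvalues.

Section 2 introduces the model and its Gramians. Section 3 states the main theorem and the steps of its proof. Section 4 relates the theorem to existing results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Gramians of linear dynamical systems

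Fix a dimension $d$ and an order $p$, and put $n=pd$. For $\theta=(A_1,\dots,A_p)\in\mathbb R^{d\times n}$, consider
$$
y_t=\theta x_t+w_t,\qquad x_t=(y_{t-1},\dots,y_{t-p})\in\mathbb R^n,\qquad t=1,\dots,T,
$$
where $x_1=0$ and the $w_t$ are independent $N(0,I_d)$. We write $P_\theta$ for both the law and the density of $Y=(y_1,\dots,y_T)$. The state obeys $x_{t+1}=Fx_t+Bw_t$, where $B=(I_d,0,\dots,0)^\top$ and $F=F_\theta$ is the block companion matrix with first block row $\theta$. Its spectral radius is $\operatorname{spr}(F)$ and its characteristic polynomial is $\chi_\theta$. We identify real monic polynomials of degree $n$ with their coefficient vectors in $\mathbb R^n$.

Put $r=1+1/T$ and define
$$
\Gamma_t=\sum_{k=0}^{t-1}F^kBB^\top(F^k)^\top,\qquad V_t=\sum_{k=1}^tx_kx_k^\top,\qquad G_t=\mathbb EV_t=\sum_{k=0}^{t-1}\Gamma_k,
$$
$$
M(\theta)=\sum_{k=0}^\infty r^{-2k}F^kBB^\top(F^k)^\top\qquad(\operatorname{spr}(F)<r).
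$$
The matrix $[B,FB,\dots,F^{p-1}B]$ is block triangular with identity diagonal blocks. Hence $\Gamma_p$ and $M$ are positive definite. By the chain rule,
$$
\mathrm{KL}(P_\theta\|P_{\theta+\Delta})=\tfrac12\operatorname{tr}(\Delta G_T(\theta)\Delta^\top).\tag{1}
$$

For a real matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ in the open unit disk, or a real polynomial with these roots, put
$$
D=\prod_{i,j=1}^n(1-\lambda_i\bar\lambda_j)>0.
$$
Also let $K(A,b)=[b,Ab,\dots,A^{n-1}b]$.

**Proposition 2.1.** *Let $A,N\in\mathbb R^{n\times n}$ with $\operatorname{spr}(A)<1$, and let $X=\sum_{k\ge0}A^kN(A^k)^\top$. Then $D(A)\det X$ is a polynomial in the entries of $A$ and $N$. For $N=bb^\top$, it equals $\det K(A,b)^2$.*

*Proof.* Write $\psi(z)=\det(I-zA)=\sum_{k=0}^n\psi_kz^k$. Then
$$
\psi(A)X=\sum_{m\ge0}A^mN\Big(\sum_{k=0}^{\min(m,n)}\psi_kA^{m-k}\Big)^\top.
$$
The terms with $m\ge n$ vanish by the Cayley–Hamilton theorem. The spectrum is closed under conjugation, so $\det\psi(A)=D(A)$. This proves the first claim. For $N=bb^\top$, the right side is $K(KU)^\top$, where $K=K(A,b)$ and $U$ is triangular with unit diagonal. ∎

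This use of the Cayley–Hamilton theorem follows Jameson's method for matrix equations [10]. For $N=bb^\top$ and distinct roots, the formula amounts to the Cauchy determinant evaluation that appears in computing angles between autoregressive models [5, 9].

## 3 Minimax Regret on Linear Dynamical Systems

We state the main theorem in Subsection 3.1, reduce it to a volume in Subsection 3.2, and evaluate that volume in Subsection 3.3.

### 3.1 Definition and main result

For a compact set $\mathcal K\subset\mathbb R^{d\times n}$, let $\Theta_\rho=\{\theta\in\mathcal K:\operatorname{spr}(F_\theta)\le\rho\}$. The minimax expected regrets are
$$
\mathcal R^{\log}_T(\rho)=\inf_Q\sup_{\theta\in\Theta_\rho}\mathrm{KL}(P_\theta\|Q),\qquad
\mathcal R^{\rm sq}_T(\rho)=\inf_{\hat y}\sup_{\theta\in\Theta_\rho}\sum_{t=1}^T\mathbb E_\theta|\hat y_t-\theta x_t|^2.
$$
Here $Q$ ranges over joint densities, equivalently over sequences of predictive densities, and $\hat y_t$ is any measurable function of $y_1,\dots,y_{t-1}$. Predicting with the density $N(\hat y_t,I_d)$ shows that
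$$
\mathcal R_T^{\rm sq}(\rho)\ge2\mathcal R_T^{\log}(\rho).\tag{2}
$$

The following condition says that $\mathcal K$ excludes no configuration of roots.

**Definition 3.1.** A parameter $\theta$ is *cyclic* if $K(F_\theta,Bv)$ is invertible for some unit vector $v\in\mathbb R^d$. The set $\mathcal K$ is *rich* if every real monic polynomial of degree $n$ with roots in the closed unit disk equals $\chi_\theta$ for some cyclic $\theta$ in the interior of $\mathcal K$.

**Lemma 3.2.** *The ball $\{\|\theta\|_{\rm op}\le R\}$ is rich if $R\ge2^n$. For $p=1$, it is rich for every $R>1$.*

*Proof.* See Appendix A. ∎

Unless stated otherwise, the constants $c,C,T_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $d$, $p$ and $\mathcal K$.

**Theorem 3.3.** *Let $\mathcal K$ be rich. For $T\ge2$ and $\rho\in[1/2,1]$, put $\tau=(1-\rho+1/T)^{-1}$. Then*
$$
\mathcal R_T^{\log}(\rho)=\frac{nd}2\log T+\beta\log\tau+\gamma\log\log(e\tau)+O(1),
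$$
$$
\mathcal R_T^{\rm sq}(\rho)=2\mathcal R_T^{\log}(\rho)+O(1),
$$
*where*
$$
(\beta,\gamma)=\begin{cases}(0,\ \lfloor p/2\rfloor)&d=1,\\ (1,\ 1)&(d,p)=(2,1),\\ \big(\tfrac12((d-1)n^2-n),\ 0\big)&\text{otherwise.}\end{cases}
$$

In particular, for $d\ge2$ the leading term of $\mathcal R^{\rm sq}_T(1)$ is $(d-1)n(n+1)\log T$. Taking $\rho=1-1/T$ shows that the class of all strictly stable systems in $\mathcal K$ has the same regret as $\Theta_1$, up to $O(1)$.

### 3.2 Reduction to a volume

Near the unit circle, $V_t$ does not concentrate around $G_t$. The next lemma gives weaker control that is uniform over all non-explosive systems. Put
$$
U_t=\sum_{k=1}^tx_kw_k^\top,\qquad S_t=\|V_t^{-1/2}U_t\|_F,\qquad \ell_t=x_{t+1}^\top V_t^{-1}x_{t+1}.
$$

**Lemma 3.4.** *For each integer $q\ge1$ there are $t_0,c,C>0$, depending only on $d,p,q$, such that the following hold whenever $\operatorname{spr}(F_\theta)\le1$ and $t,T\ge t_0$:*

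1. *$cTM\preceq G_T\preceq CTM$.*
2. *$V_t$ is almost surely invertible, and $\mathbb E|\log\det V_t-\log\det G_t|\le C$.*
3. *$\mathbb ES_t^{2q}\le C$ and $\mathbb E(t\ell_t)^q\le C$.*

*Proof.* See Appendix B. ∎

The total square loss of $\theta$ exceeds that of the best parameter in hindsight by exactly $S_T^2$. Thus Theorem 3.3 also holds for the expected regret against that comparator.

For a compact set $\mathcal L$ and $\sigma<1$, define the volume
$$
J(\mathcal L,\sigma)=\int_{\{\theta\in\mathcal L\,:\,\operatorname{spr}(F_\theta/r)\le\sigma\}}\det M(\theta)^{d/2}\,d\theta.
$$

We now define the predictor. Put
$$
\sigma_0=\rho/r,\qquad \sigma_1=1-\frac{1-\sigma_0}{18n}.
$$
Let $\mathcal K^+$ be a sufficiently large closed Frobenius ball, depending only on $\mathcal K$, that contains the unit neighborhood of $\mathcal K$. Let $\pi$ be the average of two distributions:

- the uniform distribution on $\mathcal K^+$;
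- the distribution with density $\det M(\theta)^{d/2}/J(\mathcal K^+,\sigma_1)$ on the domain of integration of $J(\mathcal K^+,\sigma_1)$.

The second is a version of the horizon-dependent Jeffreys prior, which Phillips advocated for unit-root inference [15]. Let $Q_\pi=\int P_\theta\,\pi(d\theta)$.

**Proposition 3.5.** *Let $\mathcal K$ be rich, $\rho\in[1/2,1]$ and $T\ge T_0$. Then*
$$
\mathcal R_T^{\log}(\rho)\ge\frac{nd}2\log T+\log J(\mathcal K,\sigma_0)-C,
$$
$$
\sup_{\theta\in\Theta_\rho}\mathrm{KL}(P_\theta\|Q_\pi)\le\frac{nd}2\log T+\log J(\mathcal K^+,\sigma_1)+C.
$$

*Proof.* See Appendix C. ∎

The states can grow polynomially, so a bound on the logarithmic loss does not by itself bound the square loss. The uniform component of $\pi$ is included for this step.

**Proposition 3.6.** *Let $\hat y_t$ be the predictive mean of $Q_\pi$. For every $\theta\in\Theta_1$,*
$$
\sum_{t=1}^T\mathbb E_\theta|\hat y_t-\theta x_t|^2\le2\,\mathrm{KL}(P_\theta\|Q_\pi)+C.
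$$

*Proof.* See Appendix D. ∎

### 3.3 Evaluation of the volume

We first pass from matrices to polynomials. Let
$$
Z(\sigma)=\int D(a)^{-d/2}\,da,
$$
where the integral is over real monic polynomials $a$ of degree $n$ whose roots have modulus at most $\sigma$.

**Proposition 3.7.** *For every compact $\mathcal L$ and $0<\sigma<1$, we have $J(\mathcal L,\sigma)\le C_{\mathcal L}Z(\sigma)$. If $\mathcal K$ is rich and $r\sigma\le1$, then $J(\mathcal K,\sigma)\ge cZ(\sigma)$.*

*Proof.* See Appendix E. ∎

**Proposition 3.8.** *For $\sigma\in[1/4,1)$ and $s=1/(1-\sigma)$, we have $Z(\sigma)\asymp s^\beta(\log es)^\gamma$.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 3.3.* For $T<T_0$, all terms are bounded, as the predictor $\hat y_t=0$ shows. Let $T\ge T_0$. We have $\sigma_1\ge\sigma_0\ge1/4$, and
$$
\frac1{1-\sigma_0}=r\tau,\qquad\frac1{1-\sigma_1}=18nr\tau.
$$
By Propositions 3.7 and 3.8, both volumes in Proposition 3.5 are $\asymp\tau^\beta(\log e\tau)^\gamma$. This gives the formula for $\mathcal R^{\log}_T$ and shows that $Q_\pi$ attains it. The formula for $\mathcal R_T^{\rm sq}$ follows from (2) and Proposition 3.6. ∎

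## 4 Relation to Existing Results on Prediction

We compare the theorem with parameter counting in Subsection 4.1 and with least squares in Subsection 4.2. Subsection 4.3 treats explosive systems.

### 4.1 Relation to parameter counting

For fixed $\rho<1$, the quantity $\tau$ is bounded. Theorem 3.3 then recovers the cost of $\frac12\log T$ for each of the $nd$ parameters [4, 18]. At $\rho=1$, this count gives the correct leading term if and only if $d=1$.

The cubic coefficient requires transient growth. The uniform prior on $\mathcal K^+$ has logarithmic regret at most
$$
\frac{nd}2\log(1+\operatorname{tr}G_T)+C\tag{3}
$$
at every $\theta\in\mathcal K$, by (6) in Appendix D and Jensen's inequality. For $p=1$ and $\|\theta\|_{\rm op}\le1$, we have $\operatorname{tr}G_T\le dT^2$, so (3) is at most $d^2\log T+C$. Relaxing the norm bound to any $R>1$, with the spectral radius still at most one, raises the coefficient to $(d^3-d)/2$ for $d\ge3$.

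### 4.2 Relation to least squares and fixed priors

For scalar systems with unit roots, Wei showed that the accumulated error of least squares grows like $\log\det V_T$ [25]. Mixtures with a fixed prior, such as the Gaussian prior behind ridge regression, pay the same determinant.

**Proposition 4.1.** *Let $Q$ be a Bayes mixture whose prior density is at most $L$. If $\theta$ is cyclic and $\chi_\theta(z)=(z-1)^n$, then for $T\ge T_0$,*
$$
\mathrm{KL}(P_\theta\|Q)\ge\tfrac12dn(n+1)\log T-\log L-C_\theta.
$$

*Proof.* Gaussian integration gives $Q/P_\theta\le L(2\pi)^{nd/2}\det V_T^{-d/2}e^{S_T^2/2}$. By Lemma 3.4, the regret is at least $\frac d2\log\det(TM)-\log L-C$. By Proposition 2.1, $\det M\ge c_\theta(1-r^{-2})^{-n^2}\ge c_\theta'T^{n^2}$. ∎

At $\rho=1$, such mixtures therefore miss the optimal leading coefficient by a factor of at least $d/(d-1)$ for $d\ge2$, and at least $p+1$ for $d=1$.

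### 4.3 Relation to explosive systems

Regular purely explosive systems can be identified exponentially fast [21]. Their minimax prediction regret, however, is linear in $T$.

**Proposition 4.2.** *Fix $\rho>1$. Suppose that the interior of $\mathcal K$ contains a cyclic parameter all of whose eigenvalues have modulus $\rho$. Then $\mathcal R_T^{\log}(\rho)=nd\,T\log\rho+O(\log T)$, where the constant may depend on $\rho$.*

*Proof.* See Appendix G. ∎

## 5 Illustrative Examples

The following table lists the square-loss regret at $\rho=1$, up to $O(1)$.

| $(d,p)$ | Parameter count | Minimax regret |
|---|---|---|
| $(1,1)$ | $\log T$ | $\log T$ |
| $(1,2)$ | $2\log T$ | $2\log T+2\log\log T$ |
| $(2,1)$ | $4\log T$ | $6\log T+2\log\log T$ |
| $(2,2)$ | $8\log T$ | $20\log T$ |
| $(3,1)$ | $9\log T$ | $24\log T$ |
| $(10,1)$ | $100\log T$ | $990\log T$ |

The lower bounds in Appendix F show which systems produce the extra terms.

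**Chains of integrators.** Suppose that all $n$ roots lie within $O(1/T)$ of $1$. These polynomials occupy a volume of order $T^{-n(n+1)/2}$. For uniformly cyclic parameters of this kind, $\det(TM)^{d/2}$ has order $T^{dn(n+1)/2}$. The product is $T^{(d-1)n(n+1)/2}$, which gives the leading term for every $d\ge2$.

**Rotations in the plane.** For $(d,p)=(2,1)$, consider weakly damped rotations by an angle $\omega\in[1/T,1]$. Each dyadic range of $\omega$ contributes as much volume as the chain of integrators. There are about $\log T$ such ranges, which explains the term $\log\log T$.

## 6 Conclusions

We determined the minimax regret for predicting Gaussian vector autoregressions up to an additive constant, uniformly as the stability margin vanishes. One Bayes mixture is optimal, up to this constant, for both the logarithmic and the square loss.

Several questions remain. Our additive constant depends on the dimension and the order, so the regime in which these grow with $T$ needs further analysis. The predictor uses the horizon, and we have not given an efficient implementation. It would also be of interest to treat unknown noise covariance and general partially observed systems.

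## References

[1] A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, Springer, 1987.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[4] B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 1994.

[5] K. De Cock and B. De Moor. Subspace angles between ARMA models. *Systems Control Lett.*, 2002.

[6] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

[7] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 1997.

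[8] U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.

[9] I. Ishikawa, K. Fujii, M. Ikeda, Y. Hashimoto and Y. Kawahara. Metric on nonlinear dynamical systems with Perron-Frobenius operators. *NeurIPS*, 2018.

[10] A. Jameson. Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix. *SIAM J. Appl. Math.*, 1968.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[13] N. Lehmann and H.-J. Sommers. Eigenvalue statistics of random real matrices. *Phys. Rev. Lett.*, 1991.

[14] B. Ninness, H. Hjalmarsson and F. Gustafsson. The fundamental role of general orthonormal bases in system identification. *IEEE Trans. Automat. Control*, 1999.

[15] P. C. B. Phillips. To criticize the critics: an objective Bayesian analysis of stochastic trends. *J. Appl. Econometrics*, 1991.

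[16] W. Ploberger and P. C. B. Phillips. Empirical limits for time series econometric models. *Econometrica*, 2003.

[17] P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.

[18] J. Rissanen. Stochastic complexity and modeling. *Ann. Statist.*, 1986.

[19] D. F. Schmidt and E. Makalic. Estimating the order of an autoregressive model using normalized maximum likelihood. *IEEE Trans. Signal Process.*, 2011.

[20] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[21] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[22] J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

[23] A. Tsiamis and G. J. Pappas. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control*, 2023.

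[24] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *J. Mach. Learn. Res.*, 2024.

[25] C. Z. Wei. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.*, 1987.

## A Proof of Lemma 3.2

Fix a real monic polynomial of degree $n$ with roots in the closed unit disk.

For $p=1$, its companion matrix has a cyclic vector and spectral radius less than $R$. It is therefore similar over $\mathbb R$ to a matrix of operator norm less than $R$. Since $B=I$, this matrix is a cyclic parameter.

For general $p$, choose rows $2,\dots,d$ of $\theta$ so that $y_{t,i}=y_{t-p,i-1}+w_{t,i}$. Order the state coordinates as
$$
y_{t-1,1},\dots,y_{t-p,1},\ y_{t-1,2},\dots,y_{t-p,d}.
$$
In this order, $F$ is a scalar companion matrix whose first row is free, and $Be_1$ is a cyclic vector. Choose the first row to give the required polynomial. Its coefficients are bounded by the binomial coefficients, so $\|\theta\|_{\rm op}^2\le1+\sum_{k=1}^n\binom nk^2<4^n$. ∎

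## B Proof of Lemma 3.4

We use two facts about a nonzero, nonnegative polynomial $f$ in any number of independent standard Gaussian variables.

- If $\deg f\le2$, then $\mathbb P(f\le\varepsilon\mathbb Ef)\le C\sqrt\varepsilon$ for an absolute constant $C$ [3].
- If $\deg f\le4$, then $\|f\|_{L^q}\le C_q\mathbb Ef$ [11].

**Step 1: doubling.** We claim that
$$
\Gamma_{2t}\preceq C\,\Gamma_t\qquad(t\ge n).\tag{4}
$$
Put $h=\lfloor t/n\rfloor$, so that $nh\le t\le2nh$. The eigenvalues of $F^h$ lie in the closed unit disk. Hence the squares of the coefficients of its characteristic polynomial sum to at most $4^n$.

Fix $v\in\mathbb R^n$ and let $a_k=|v^\top F^kB|^2$. The Cayley–Hamilton theorem for $F^h$ and the Cauchy–Schwarz inequality give
$$
a_k\le4^n\sum_{i=1}^na_{k-ih}\qquad(k\ge nh).
$$
Summing over $jh\le k<(j+1)h$ yields $\Gamma_{(j+1)h}\preceq(1+4^n)\Gamma_{jh}$ for $j\ge n$. Thus $\Gamma_{2t}\preceq\Gamma_{4nh}\preceq(1+4^n)^{3n}\Gamma_t$, which proves (4).

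For $t\ge2n$, it follows that
$$
ct\,\Gamma_t\preceq\lfloor t/2\rfloor\Gamma_{\lceil t/2\rceil}\preceq G_t\preceq t\,\Gamma_t.\tag{5}
$$
Since $2\le r^T\le e$, (4) also gives
$$
e^{-2}\Gamma_T\preceq M\preceq\Gamma_T+\sum_{j\ge0}4^{-2^j}\Gamma_{2^{j+1}T}\preceq C\,\Gamma_T.
$$
Together with (5), this proves statement 1.

**Step 2: negative moments.** We use a block small-ball argument of the kind developed in [20, 24]. Let $\tilde V=G_t^{-1/2}V_tG_t^{-1/2}$, so that $\mathbb E\operatorname{tr}\tilde V=n$. Put $q'=2q+1$, $m=2(n+q')$, $t_0=2nm$ and $h=\lfloor t/m\rfloor$.

Fix a unit vector $u$ and let $v=G_t^{-1/2}u$. For $0\le i<m$, put
$$
f_i=\sum_{k=ih+1}^{(i+1)h}(v^\top x_k)^2.
$$
Conditionally on $w_1,\dots,w_{ih}$, the variables $f_0,\dots,f_{i-1}$ are fixed, and $f_i$ is a nonnegative quadratic polynomial in the remaining noise. Its conditional mean is at least $v^\top G_hv$, which is at least $c$ by (4) and (5). Since $u^\top\tilde Vu\ge\sum_if_i$, successive conditioning gives
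$$
\mathbb P(u^\top\tilde Vu\le4\varepsilon)\le C\varepsilon^{m/2}.
$$

For $\varepsilon<1$, take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^n$ points. If $\lambda_{\min}(\tilde V)\le\varepsilon$ and $\operatorname{tr}\tilde V\le1/\varepsilon$, some point $u$ of the net satisfies $|\tilde V^{1/2}u|\le2\sqrt\varepsilon$. Therefore
$$
\mathbb P(\lambda_{\min}(\tilde V)\le\varepsilon)\le C\varepsilon^{m/2-n}+\varepsilon^{q'}\mathbb E(\operatorname{tr}\tilde V)^{q'}\le C\varepsilon^{q'}.
$$
So $\xi=1/\lambda_{\min}(\tilde V)$ satisfies $\mathbb E\xi^{2q}\le C$.

**Step 3: conclusion.** Statement 2 follows from $|\log\det\tilde V|\le n\xi+\operatorname{tr}\tilde V$. For statement 3, note that
$$
S_t^2\le\xi\,\|G_t^{-1/2}U_t\|_F^2,\qquad\ell_t\le\xi\,x_{t+1}^\top G_t^{-1}x_{t+1}.
$$
The factors multiplying $\xi$ are nonnegative Gaussian polynomials of degree at most four. Their means are $nd$ and $\operatorname{tr}(G_t^{-1}\Gamma_t)\le C/t$, respectively. The Cauchy–Schwarz inequality completes the proof. ∎

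## C Proof of Proposition 3.5

**Lower bound.** The set $\Theta_\rho$ has positive volume by Proposition 3.7. Draw $\theta$ from the density $\mu(\theta)=\det M(\theta)^{d/2}/J(\mathcal K,\sigma_0)$ on $\Theta_\rho$, and then draw $Y\sim P_\theta$.

Let $\hat\theta$ be the least-squares estimate, so that $\hat\theta-\theta=U_T^\top V_T^{-1}$. Let $\nu(\cdot\mid Y)$ be the Gaussian density with mean $\hat\theta$ and independent rows of covariance $V_T^{-1}$. Then
$$
\log\nu(\theta\mid Y)=\frac d2\log\det V_T-\frac12S_T^2-\frac{nd}2\log(2\pi).
$$
For any $Q$, the relative entropy of $\mu(\theta)P_\theta(Y)$ with respect to $Q(Y)\nu(\theta\mid Y)$ is nonnegative. Hence
$$
\int\mathrm{KL}(P_\theta\|Q)\mu(\theta)\,d\theta\ \ge\ \mathbb E\log\frac{\nu(\theta\mid Y)}{\mu(\theta)}\ \ge\ \frac{nd}2\log T+\log J(\mathcal K,\sigma_0)-C.
$$
The last step uses the three statements of Lemma 3.4.

**Upper bound.** We first express the stability margin through $M$. Let $A=F/r$ satisfy $\operatorname{spr}(A)<1$, and put $g(z)=(I-zA)^{-1}B$. By Parseval's identity, $M$ is the average of $g(z)g(z)^*$ over the unit circle.

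For $|z|=1$ and $N=I-zA$, we have
$$
BB^\top=M-AMA^\top=NM+MN^*-NMN^*.
$$
Multiplying by $N^{-1}$ on the left and by its adjoint on the right gives $gg^*=M(N^{-1})^*+N^{-1}M-M$. Thus, in terms of the eigenvalues $\lambda_i$ of $A$,
$$
\operatorname{tr}(M^{-1}gg^*)=2\operatorname{Re}\operatorname{tr}N^{-1}-n=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|1-z\lambda_i|^2}.
$$
The single-input form of this identity is familiar from rational orthonormal bases [14]. It implies that $H(\theta):=\max_{|z|=1}\operatorname{tr}(M^{-1}gg^*)$ satisfies
$$
\frac1{1-\operatorname{spr}(A)}\le H(\theta)\le\frac{2n}{1-\operatorname{spr}(A)}.
$$

Now fix $\theta\in\Theta_\rho$. Then $H(\theta)\le2n/(1-\sigma_0)\le4nT$. Consider the ellipsoid
$$
\mathcal E=\Big\{\theta+\Delta:\operatorname{tr}(\Delta M(\theta)\Delta^\top)\le\frac1{16nT}\Big\}.
$$
On $\mathcal K$ we have $M\succeq4^{-p}\Gamma_p\succeq cI$. So $\mathcal K^+$ can be chosen to contain all these ellipsoids.

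Let $\theta'=\theta+\Delta\in\mathcal E$, and mark its associated objects by primes. Then $A'=A+B\Delta/r$. On the unit circle,
$$
\|\Delta g(z)\|_{\rm op}^2\le\operatorname{tr}(\Delta M\Delta^\top)H(\theta)\le\tfrac14.
$$
By the maximum principle, the same bound holds in the disk. The identity
$$
\det(I-zA')=\det(I-zA)\det(I_d-z\Delta g(z)/r)
$$
then shows that $\operatorname{spr}(A')<1$. Moreover $g'=g\,(I_d-z\Delta g/r)^{-1}$, so that
$$
\tfrac49gg^*\preceq g'g'^*\preceq4gg^*.
$$
It follows that $M'\succeq\frac49M$ and $H(\theta')\le9H(\theta)\le18n/(1-\sigma_0)$. In particular, $\operatorname{spr}(A')\le\sigma_1$.

Hence $\mathcal E$ lies in the support of the second component of $\pi$. On $\mathcal E$, the density of that component is at least $c\det M(\theta)^{d/2}/J(\mathcal K^+,\sigma_1)$. The volume of $\mathcal E$ is $cT^{-nd/2}\det M(\theta)^{-d/2}$. Therefore
$$
\pi(\mathcal E)\ge cT^{-nd/2}/J(\mathcal K^+,\sigma_1).
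$$
Finally, restricting the mixture to $\mathcal E$ and applying Jensen's inequality gives the standard bound [1]
$$
\mathrm{KL}(P_\theta\|Q_\pi)\le-\log\pi(\mathcal E)+\sup_{\theta'\in\mathcal E}\mathrm{KL}(P_\theta\|P_{\theta'}).
$$
The supremum is at most $C$ by (1) and Lemma 3.4(1). ∎

## D Proof of Proposition 3.6

**Lemma D.1.** *Let $\nu$ be a distribution on $\mathbb R^d$ with mean $m$ and $\kappa=\int|z|^2d\nu<\infty$. Let $P=N(0,I_d)$ and let $Q=\nu*P$ be the convolution. Then $|m|^2\le2\mathrm{KL}(P\|Q)+\kappa^2$.*

*Proof.* Put $h(y)=1-\langle m,y\rangle+\frac12\langle m,y\rangle^2>0$. Since $h(y)h(-y)=1+\frac14\langle m,y\rangle^4\ge1$, symmetry gives $\mathbb E_P\log h\ge0$. The variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\log h-\log\mathbb E_Qh$ [6] now gives
$$
\mathrm{KL}(P\|Q)\ge1-\mathbb E_Qh=\frac12|m|^2-\frac12\int\langle m,z\rangle^2d\nu\ge\frac12|m|^2-\frac12\kappa^2.\qquad∎
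$$

Let $\pi_t$ be the posterior after $t$ observations, and put
$$
\kappa_t=\int|(\theta'-\theta)x_{t+1}|^2\,\pi_t(d\theta').
$$
Apply Lemma D.1 in each round, with $\nu$ the posterior law of $(\theta'-\theta)x_{t+1}$. By the chain rule for relative entropy, it remains to prove that $\sum_{t<T}\mathbb E\kappa_t^2\le C$.

Take $t_0$ from Lemma 3.4 with $q=4$. The terms with $t<t_0$ are bounded, because $\pi$ is supported in $\mathcal K^+$.

For $t\ge t_0$, write $\|\Delta\|_t^2=\operatorname{tr}(\Delta V_t\Delta^\top)$. The likelihood ratio $\Lambda_t$ of $\theta+\Delta$ to $\theta$ satisfies
$$
\log\Lambda_t=\operatorname{tr}(\Delta U_t)-\tfrac12\|\Delta\|_t^2\le S_t^2-\tfrac14\|\Delta\|_t^2.
$$
Let $W_t=\int\Lambda_t\,d\pi$. To bound it below, keep only the uniform component of $\pi$ and restrict to the ball $\|\Delta\|_F^2\le(1+\operatorname{tr}V_t)^{-1}$. On this ball, $\|\Delta\|_t\le1$ and the linear term averages to zero. Jensen's inequality gives
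$$
-\log W_t\le\frac{nd}2\log(1+\operatorname{tr}V_t)+C.\tag{6}
$$
This inequality uses no stability assumption.

Since $0\le\mathrm{KL}(\pi_t\|\pi)=\int\log\Lambda_t\,d\pi_t-\log W_t$, we obtain
$$
\int\|\theta'-\theta\|_t^2\,d\pi_t\le4S_t^2+2nd\log(1+\operatorname{tr}V_t)+C.\tag{7}
$$
By (4), (5) and compactness of $\mathcal K$, we have $\operatorname{tr}G_t\le t^C$. Also,
$$
\log(1+\operatorname{tr}V_t)\le\log(1+\operatorname{tr}G_t)+\frac{\operatorname{tr}V_t}{\operatorname{tr}G_t}.
$$
The last ratio is a nonnegative quadratic Gaussian polynomial with mean one. Hence the right side of (7) has $L^4$ norm at most $C\log t$.

Finally, $|\Delta x_{t+1}|^2\le\ell_t\|\Delta\|_t^2$ and $\|\ell_t\|_{L^4}\le C/t$. Thus $\mathbb E\kappa_t^2\le C(\log t)^2/t^2$, which is summable. ∎

## E Proof of Proposition 3.7

Write $\operatorname{Vd}(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$. Consider the polynomials with $k$ real roots $x_i$ and $l$ conjugate pairs $u_j\pm\mathrm iv_j$, where $v_j>0$. On this set, the standard change of variables to unordered roots is
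$$
da=2^l\operatorname{Vd}(\lambda)\prod_idx_i\prod_jdu_j\,dv_j.\tag{8}
$$

**Lemma E.1.** *For every compact $\mathcal L$ and Borel set $\Omega\subset\mathbb R^n$, we have $\operatorname{vol}\{\theta\in\mathcal L:\chi_\theta\in\Omega\}\le C_{\mathcal L}\operatorname{vol}\Omega$.*

*Proof.* We use the eigenvalue density of an $n\times n$ matrix with independent standard Gaussian entries [13, 7]. On the event that it has $k$ real eigenvalues, this density is
$$
c_{n,k}\operatorname{Vd}(\lambda)\prod_ie^{-x_i^2/2}\prod_je^{v_j^2-u_j^2}\operatorname{erfc}(\sqrt2v_j).
$$
Since $\operatorname{erfc}(\sqrt2v)\le e^{-2v^2}$, (8) shows that its characteristic polynomial has a bounded density. On any bounded set of matrices, Lebesgue measure is at most a constant times Gaussian measure. This proves the lemma for unrestricted $n\times n$ matrices, and in particular for $p=1$.

For $p>1$, let $E=(0,\dots,0,I_d)$. For an $n\times n$ matrix $X$, let $\mathcal O(X)$ have block rows $EX^{p-1},\dots,EX,E$. Then $\mathcal O(F_\theta)=I$. Let $L$ range over invertible matrices with last block row $E$, and define
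$$
\Phi(\theta,L)=L^{-1}F_\theta L.
$$
Since $EL^{-1}=E$, we have $\mathcal O(\Phi(\theta,L))=L$. Conversely, if $\mathcal O(X)$ is invertible, then $\mathcal O(X)X\mathcal O(X)^{-1}$ is a block companion matrix. So $\Phi$ is a diffeomorphism onto $\{X:\det\mathcal O(X)\ne0\}$.

Restrict $\theta$ to $\mathcal L$ and $L$ to a small closed ball around $I$. On this compact set, the Jacobian of $\Phi$ is bounded away from zero and the image is bounded. The characteristic polynomial of $\Phi(\theta,L)$ is $\chi_\theta$. The claim now follows from the unrestricted case and Fubini's theorem. ∎

**Upper bound.** Proposition 2.1 gives $\det M(\theta)\le C_{\mathcal L}/D(F_\theta/r)$ on the domain of integration. Apply Lemma E.1 and then divide the roots by $r$. This last change of variables has Jacobian $r^{n(n+1)/2}\asymp1$. We obtain $J(\mathcal L,\sigma)\le C_{\mathcal L}Z(\sigma)$.

**Lower bound.** Fix a polynomial $a_0$ with roots in the closed unit disk. Choose $\theta_0$ and $v$ for it as in Definition 3.1. By pole placement for a controllable single-input pair [12], the map $u\mapsto\chi_{\theta_0+vu^\top}$ is an affine bijection of $\mathbb R^n$. Hence $\theta\mapsto\chi_\theta$ is a submersion at $\theta_0$.

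There are therefore neighborhoods $\mathcal N\subset\mathcal K$ of $\theta_0$ and $\mathcal U$ of $a_0$ such that $|\det K(F_\theta,Bv)|\ge c$ on $\mathcal N$, and
$$
\operatorname{vol}\{\theta\in\mathcal N:\chi_\theta\in\Omega\}\ge c\operatorname{vol}\Omega\qquad\text{for all Borel }\Omega\subset\mathcal U.
$$
Since $BB^\top\succeq Bvv^\top B^\top$, Proposition 2.1 gives $\det M(\theta)\ge c/D(F_\theta/r)$ for $\theta\in\mathcal N$ with $\operatorname{spr}(F_\theta)\le1$.

Finitely many of the sets $\mathcal U$ cover the compact set of polynomials with roots in the closed unit disk. This cover does not depend on $T$ or $\sigma$. Since $r\sigma\le1$, it covers all polynomials with roots of modulus at most $r\sigma$. Summing over the cover and dividing the roots by $r$ gives $J(\mathcal K,\sigma)\ge cZ(\sigma)$. ∎

## F Proof of Proposition 3.8

By (8), we must integrate $\operatorname{Vd}(\lambda)D^{-d/2}$ for each of the finitely many possible numbers of real roots. We use the inequality $|\lambda-\mu|\le|1-\lambda\bar\mu|$, valid in the unit disk.

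**The case $d=1$.** Here
$$
\operatorname{Vd}(\lambda)D^{-1/2}=\prod_i(1-|\lambda_i|^2)^{-1/2}\prod_{i<j}\frac{|\lambda_i-\lambda_j|}{|1-\lambda_i\bar\lambda_j|}.
$$
The second product is at most one. Each real root then contributes at most $\int_{-1}^1(1-x^2)^{-1/2}dx$, which is finite. Each conjugate pair contributes at most
$$
\int_{|\lambda|\le\sigma}\frac{du\,dv}{1-|\lambda|^2}\le C\log(es).
$$
There are at most $\lfloor n/2\rfloor$ pairs, which gives the upper bound.

For the lower bound, take $\lfloor n/2\rfloor$ pairs with moduli in $[1/8,\sigma]$ and arguments in fixed, disjoint closed subintervals of $(0,\pi)$. If $n$ is odd, also take a real root in $[1/8,1/4]$. The second product is then at least $c$, and each pair contributes at least $c\log(es)$.

**The case $d\ge2$: upper bound.** In this case, including $(d,p)=(2,1)$, we have $\beta=dn^2/2-n(n+1)/2$. For $|\lambda|,|\mu|\le\sigma$, put
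$$
\eta(\lambda,\mu)=s|1-\lambda\bar\mu|\ge1,\qquad N(\lambda)=\eta(\lambda,\bar\lambda)=s|1-\lambda^2|.
$$
Writing $\eta_{ij}=\eta(\lambda_i,\lambda_j)$, we have
$$
D=s^{-n^2}\prod_{i,j}\eta_{ij},\qquad\operatorname{Vd}(\lambda)\le s^{-n(n-1)/2}\prod_{i<j}\eta_{ij}.
$$
Since $d\ge2$ and $\eta_{ij}\ge1$,
$$
\operatorname{Vd}(\lambda)D^{-d/2}\le s^{\beta+n}\prod_{i\le j}\eta_{ij}^{-1}.\tag{9}
$$

Split the roots into classes, each consisting of one real root or one conjugate pair. The factors of the product in (9) within a class give $N(x)^{-1}$ for a real root $x$, and $\eta(\lambda,\lambda)^{-2}N(\lambda)^{-1}$ for a pair.

To estimate the factors between classes, note that
$$
|1-z|\le|1-az|+(1-a)\le2|1-az|\qquad(|z|\le1,\ 0\le a\le1).\tag{10}
$$
Using $1-\lambda^2|\mu|^2=(1-\lambda\bar\mu)+\lambda\bar\mu(1-\lambda\mu)$, we get
$$
|1-\lambda^2|\le2\big(|1-\lambda\bar\mu|+|1-\lambda\mu|\big).
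$$
The same bound holds with $\lambda$ and $\mu$ exchanged. So the product of the $\eta_{ij}$ between the classes of $\lambda$ and $\mu$ is at least
$$
\max\{\eta(\lambda,\mu),\eta(\lambda,\bar\mu)\}\ge\tfrac14\sqrt{N(\lambda)N(\mu)}.
$$
If there are at least two classes, every class takes part in such a product. Since $N\ge1$, we conclude that
$$
\prod_{i\le j}\eta_{ij}^{-1}\le C\prod_{\text{real }x}N(x)^{-3/2}\prod_{\text{pairs }\lambda}\eta(\lambda,\lambda)^{-2}N(\lambda)^{-3/2}.
$$

For a real root, $\int_{-\sigma}^\sigma N(x)^{-3/2}dx\le4/s$. For a pair, write $\lambda=ae^{\mathrm i\omega}$ with $0<\omega<\pi$. By (10), $N(\lambda)\ge\max(1,s\sin\omega)$. The pair therefore contributes at most
$$
\int_0^\sigma\frac{da}{s^2(1-a)^2}\int_0^\pi\frac{d\omega}{\max(1,s\sin\omega)^{3/2}}\le\frac C{s^2}.\tag{11}
$$
The product in (9) thus integrates to at most $Cs^{-n}$, and these configurations contribute at most $Cs^\beta$ to $Z(\sigma)$.

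Since $n\ge d\ge2$, a single class is possible only for a conjugate pair with $(d,p)=(2,1)$. In that case, the exponent $3/2$ in (11) is replaced by $1$. The contribution is then at most $Cs^\beta\log(es)$.

**The case $d\ge2$: lower bound.** Take real roots $\lambda_i=1-u_i/s$, where the $u_i$ range over fixed, disjoint closed subintervals of $[1,4/3]$. Since $s\ge4/3$, these roots lie in $[0,\sigma]$. We have $1-\lambda_i\lambda_j\le3/s$, and $|\lambda_i-\lambda_j|\ge c/s$ for $i\ne j$. Thus
$$
Z(\sigma)\ge c\,s^{dn^2/2}s^{-n(n-1)/2}s^{-n}=cs^\beta.
$$

For $(d,p)=(2,1)$, take instead a pair $\lambda=ae^{\mathrm i\omega}$ with $1/s\le1-a\le7/(6s)$ and $1/s\le\omega\le\pi/2$. Then $a\ge1/8$ and $|1-\lambda^2|\le5\omega$. Hence
$$
\frac{\operatorname{Vd}(\lambda)}D=\frac{2a\sin\omega}{(1-a^2)^2|1-\lambda^2|^2}\ge\frac{cs^2}\omega.
$$
Integrating against $a\,da\,d\omega$ gives $Z(\sigma)\ge cs\log(es)$. ∎

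## G Proof of Proposition 4.2

By Schur triangularization, $\|F^k\|_{\rm op}\le C(1+k)^{n-1}\rho^k$ on $\Theta_\rho$. So $\operatorname{tr}G_T\le CT^{2n}\rho^{2T}$, and (3) gives the upper bound.

For the lower bound, let $T$ be large, and let $\theta_0$ be the given cyclic parameter, with vector $v$. Multiplying each block $A_l$ of $\theta_0$ by $(1-1/T)^l$ multiplies its eigenvalues by $1-1/T$. Take the uniform prior on the ball of radius $cT^{-n}$ around the resulting parameter.

Eigenvalues are Hölder continuous with exponent $1/n$ on bounded sets. So for small $c$, all eigenvalue moduli on this ball lie in $[\rho(1-2/T),\rho]$. The ball is contained in $\Theta_\rho$, and $|\det K(F_\theta,Bv)|\ge c'$ on it.

We have $\det V_T\ge\det[x_{T-n+1},\dots,x_T]^2$. Condition on all of the noise except $\zeta=v^\top w_1$. The determinant $\det[x_{T-n+1},\dots,x_T]$ is then a polynomial of degree $n$ in $\zeta$, with leading coefficient $(\det F)^{T-n-1}\det K(F,Bv)$. Since $\inf_{z\in\mathbb C}\mathbb E\log|\zeta-z|>-\infty$, factoring this polynomial gives
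$$
\mathbb E\log\det V_T\ge2nT\log\rho-C.
$$

The posterior is a Gaussian with precision $I_d\otimes V_T$, restricted to a convex set. Its covariance is at most $I_d\otimes V_T^{-1}$ [2]. Its differential entropy is therefore at most $C-\frac d2\log\det V_T$, while the prior has entropy at least $-C\log T$. The minimax regret is at least the mutual information between $\theta$ and $Y$, which is thus at least $nd\,T\log\rho-C\log T$. ∎
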